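\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{On a dichotomy between regularizers for policy learning\\ in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regularized Markov decision process, the suboptimality of a policy is at least its accumulated Bregman divergence to the optimal policy, and sometimes the two are equal. We show that the case of equality decides whether a class containing the optimal policy is enough for efficient exploration. For every strongly convex regularizer, smooth or not, the minimax sample complexity of online learning in low-rank processes of horizon $H$ is either polynomial or $\exp(\widetilde\Theta(\sqrt H))$. It is polynomial exactly when one fixed action distribution satisfies the equality condition against every possible optimal policy. For the $\chi^2$-divergence, sparse Tsallis entropies, and the KL-divergence with a trust region, it is $\exp(\Theta(\sqrt{H\log H}))$.
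\end{abstract}

Let $(\Sc,\Ac,P,r,\rho,H)$ be an episodic MDP with $A=|\Ac|\ge2$ actions and rewards $r(s,a)\in[-1,1]$. The state space is finite, of any size, and divided into layers $\Sc_1,\dots,\Sc_H$. An episode starts from $\rho\in\Delta(\Sc_1)$ and advances one layer per step. The MDP has \emph{rank} at most $d$ if, for each $h$, the distributions $P(\cdot\mid s,a)$ with $s\in\Sc_h$ span a space of dimension at most $d$. We write $\pi(s)\in\Delta(\Ac)$ for the action distribution of a policy $\pi$ at $s$.

A \emph{regularizer} is a lower semicontinuous function $\Omega:\Delta(\Ac)\to[0,\infty]$ such that $\Omega-\frac\sigma2\|\cdot\|_2^2$ is convex for some $\sigma\in(0,1]$. We normalize its minimum to zero and call the minimizer $p^0$. Kinks are allowed, and the value $\infty$ expresses constraints. With $\Omega^*(q)=\max_p\,(p^\top q-\Omega(p))$ and zero values after layer $H$, the value functions are
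\[
Q^\pi=r+PV^\pi,\quad V^\pi(s)=\pi(s)^\top Q^\pi(s,\cdot)-\Omega(\pi(s)),\qquad
Q^\star=r+PV^\star,\quad V^\star(s)=\Omega^*(Q^\star(s,\cdot)).
\]
The optimal policy $\pi^\star(s)$ is the unique maximizer in the last expression. Put $J(\pi)=\rho^\top V^\pi$.

The learner knows $\Omega$, $d$ and a finite policy class $\Pi$ with $\pi^\star\in\Pi$. It is given no value class, features, simulator or reset distribution. It plays episodes from $\rho$, choosing actions in any adaptive, randomized way. With probability at least $1-\delta$ it must return a policy $\hat\pi$, not necessarily in $\Pi$, with $J(\pi^\star)-J(\hat\pi)\le\epsilon$. To summarize the dependence on the horizon, let $N_\Omega(H)$ be the least number of episodes that suffices, for all state spaces and classes, when
\[
d\le H,\qquad |\Pi|\le2^H,\qquad \epsilon=1,\qquad \delta=1/2 .
\]

What the optimal policy reveals about values is described by the convex sets
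\[
\Qc(p)=\{q\in\R^A \mid p^\top q=\Omega(p),\ \ p'^\top q\le\Omega(p')\ \text{for all }p'\in\Delta(\Ac)\}.
\]
These are the subgradients of $\Omega$ at $p$, shifted along $\one$ so that $\Omega^*(q)=0$. The advantage vector $q^\star(s)=Q^\star(s,\cdot)-V^\star(s)\one$ lies in $\Qc(\pi^\star(s))$. For $q\in\Qc(p)$, the number $\Omega(p')-p'^\top q$ is the Bregman divergence from $p'$ to $p$ formed with the subgradient $q$. In this notation the relation between divergence and value of O'Donoghue \cite{odonoghue} takes the following form.

\begin{lem}\label{l-bregman}
For any policy $\pi$ and $s\in\Sc_h$,
\[
V^\star(s)-V^\pi(s)=\E^\pi\Big[\sum_{k\ge h}\big(\Omega(\pi(s_k))-\pi(s_k)^\top q^\star(s_k)\big)\Bigm| s_h=s\Big],
\]
and the $k$th summand is at least $\frac\sigma2\|\pi(s_k)-\pi^\star(s_k)\|_2^2$.
\end{lem}
\begin{proof}
The left side equals the first summand plus $\E^\pi[V^\star(s_{h+1})-V^\pi(s_{h+1})\mid s_h=s]$, and we iterate. The function $p\mapsto\Omega(p)-p^\top q^\star(s)$ is $\sigma$-strongly convex and has minimum zero at $\pi^\star(s)$.
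\end{proof}

Knowing $\pi^\star$ need not determine these summands, because $\Qc(p)$ may contain many points. We call $\beta\in\Delta(\Ac)$ an \emph{anchor} of $\Omega$ if $q\mapsto\beta^\top q$ is constant on each set $\Qc(p)$. Equivalently,
\begin{equation}\label{e-anchor}
(g-g')^\top(\beta-p)=0\qquad\text{for all $p$ and all }g,g'\in\partial\Omega(p).
\end{equation}
This is the orthogonality that turns the inequality of \cite{odonoghue} into an equality. Here it is required of a single $\beta$, against every possible optimal $p$. The next lemma says what happens when no such $\beta$ exists.

\begin{lem}\label{l-alt}
If $\Omega$ has no anchor, there are finitely many triples $(p^i,q^i,v^i)$ with $q^i\pm v^i\in\Qc(p^i)$, and probabilities $w_i>0$, such that every entry of $\sum_iw_iv^i$ is negative and $\bar r=\sum_iw_iq^i$ satisfies $\|\bar r\|_\infty\le1$ and $\Omega^*(\bar r)<0$.
\end{lem}
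\begin{proof}
Let $U$ be the span of all differences of two vectors lying in a common $\Qc(p)$. The simplex misses $U^\perp$, so separation gives $u\in U$ with all entries negative. Write $u$ as a positive combination of such differences, swapping pairs where needed. Let $q^i$ and $v^i$ be the midpoints and half-differences of the pairs, and take $w_i$ proportional to the coefficients. Add the triple $(p^0,0,0)$ with enough weight that $\|\bar r\|_\infty\le1$.

If $\bar p$ attains $\Omega^*(\bar r)$, then $\Omega^*(\bar r)=\sum_iw_i(\bar p^\top q^i-\Omega(\bar p))$. This is negative unless $\bar p=p^i$ for all $i$. In that case $\bar p^\top v^i=0$ for all $i$, which contradicts the sign of $\sum_iw_iv^i$.
\end{proof}

Our main result classifies all regularizers.

\begin{thm}\label{t-main}
Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\Lambda=dAH/(\sigma\epsilon)$.
\begin{enumerate}
\item[(a)] If $\Omega$ has no anchor, then $N_\Omega(H)\ge\exp(c\sqrt H)$ for some $c=c(\Omega)>0$ and all large $H$.
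\item[(b)] For every $\Omega$, it suffices to use $\Lambda^C\exp\big(C\sqrt{H\log A\log\Lambda}\,\big)\log(|\Pi|/\delta)$ episodes, where $C$ is an absolute constant.
\item[(c)] If $\Omega$ has an anchor, it suffices to use $\widetilde O\big(d^2AH^8\epsilon^{-2}\log(|\Pi|/\delta)\big)$ episodes.
\end{enumerate}
Thus $N_\Omega(H)=H^{O(1)}$ if $\Omega$ has an anchor, and $N_\Omega(H)=\exp(\widetilde\Theta(\sqrt H))$ otherwise.
\end{thm}

The exponents in (a) and (b) differ by a factor $\sqrt{\log H}$. For the usual regularizers without an anchor we can close this gap. Say that $\Omega$ \emph{saturates} if there are finitely many rays $\{q^i+tv^i\mid t\ge0\}\subseteq\Qc(p^i)$ such that every entry of $\sum_iv^i$ is negative. Say that $\Omega$ is \emph{sparse} if for each action $a$ there is a $p$ with $p_a=0$ and $\Qc(p)\ne\emptyset$. A sparse regularizer saturates, with directions $-e_a$, and a saturating one has no anchor.

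\begin{thm}\label{t-sharp}
The following hold as $H\to\infty$, with constants depending only on $\Omega$.
\begin{enumerate}
\item[(a)] If $\Omega$ saturates, then $\log N_\Omega(H)=\Theta(\sqrt{H\log H})$.
\item[(b)] If $\Omega$ is sparse, then $\log N_{\tau\Omega}(H)=\Theta(\sqrt{H\log(H/\tau)})$, uniformly over temperatures $e^{-H}\le\tau\le1$. The lower bound holds already at rank six.
\end{enumerate}
\end{thm}

The proofs are in the appendix. The obstacle to a lower bound is strong convexity. Wherever the optimal policy prefers an action, that action must carry a real advantage, and this could be detected. We pay all such advantages into a hidden account. The freedom within $\Qc(p)$ supplies a restoring force, which keeps the account of an uninformed player bounded and leaves the optimal policy unchanged. For the general upper bound, we learn a coarse approximation of $\pi^\star$ recursively over blocks of layers, using the inequality in Lemma~\ref{l-bregman}.

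The criterion \eqref{e-anchor} is easy to check. It is different from smoothness, and small changes to a regularizer can destroy it.

\begin{cor}\label{c-examples}
Let $\pi_0\ne\pi_1$ lie in the relative interior of $\Delta(\Ac)$, and let $c>0$. Regularizers are given up to an additive constant.
\begin{enumerate}
\item[(a)] Let $\Omega(p)=\sum_a\pi_0(a)f(p_a/\pi_0(a))$, where $f(0)=f(0+)$ and $f''$ is positive and bounded away from zero on bounded subsets of $(0,\infty)$. If $f'(0+)=-\infty$, as for the KL and squared Hellinger divergences, then $N_\Omega(H)$ is polynomial. Otherwise, as for $\chi^2$ and Tsallis entropies of index in $(1,2]$, it is $\exp(\Theta(\sqrt{H\log H}))$.
\item[(b)] Restrict $\KL(\cdot\,\|\,\pi_0)$ to a compact convex set $K$ that has more than one point and lies in the relative interior of the simplex. Examples are a small trust region, a box on probability ratios, and a probability floor. Then $N_\Omega(H)=\exp(\Theta(\sqrt{H\log H}))$.
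\item[(c)] For $\Omega(p)=\KL(p\,\|\,\pi_0)+c\|p-\pi_0\|_1$, the quantity $N_\Omega(H)$ is polynomial. After adding $c\|p-\pi_1\|_1$, it is $\exp(\widetilde\Theta(\sqrt H))$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) If $f'(0+)=-\infty$, subgradients exist only in the relative interior, where they are unique up to multiples of $\one$. So every $\beta$ is an anchor. Otherwise $\Omega$ is Lipschitz, and the maximizer for $q=-te_a$ has $p_a=0$ when $t$ is large. So $\Omega$ is sparse.

(b) Choose $w$ such that $w^\top p$ has maximum $m_+$ and minimum $m_-<m_+$ over $K$. The normal cones of $K$ at a maximizer and at a minimizer contain $w$ and $-w$, respectively. They give rays with directions $w-m_+\one$ and $m_-\one-w$, whose sum is negative.

(c) Two subgradients at $p$ differ by a multiple of $\one$ plus a vector supported on $\{a\mid p_a=\pi_0(a)\}$, so $\pi_0$ is an anchor. With both terms, differences of subgradients span $\R^A$ at $\pi_0$ and also at $\pi_1$. An anchor would have to equal both points.
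\end{proof}

Without regularization, $\pi^\star\in\Pi$ is known to be insufficient: proper deterministic learners can need $2^{cH}$ episodes at constant rank \cite{kls,li}. With KL regularization, guarantees from a policy class have been obtained for deterministic transitions \cite{xpo}, and for linear parametrizations with resets \cite{fmr}. General and sparse regularizers were studied in \cite{geist,lee}. The closest rate to ours is due to Li \cite{li}, who obtains $\exp(\Theta(\sqrt H))$ for unregularized MDPs when the learner is given a reset distribution that dominates every transition. Our learner has to explore. We borrow from that paper the idea of balancing the length of blocks against their number. Hiding a latent state behind a random decoder follows \cite{sekhari,kls}. Part (c) of Theorem~\ref{t-main} is the easy direction. It combines the elimination algorithm OLIVE \cite{olive} with the recovery of values from choice probabilities in econometrics \cite{hotz,arcidiacono}, an idea related to regret-based estimation of treatment regimes \cite{murphy}.

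Our results concern sample complexity under exact realizability, and both algorithms enumerate $\Pi$. The factor $\sqrt{\log H}$ remains open for regularizers that neither saturate nor have an anchor.

\appendix

\section{Proof of the lower bounds}

All three lower bounds use one construction. Let $H'=\lfloor H/2\rfloor$. An \emph{account} consists of:
\begin{itemize}
\item finitely many labels $i$, with probabilities $w_i$ and action distributions $p^i$, and a reward vector $\bar r\in[-1,1]^A$;
\item finite sets of balances $\Zc_h\subset\R$ for $h\le H'$, with $\Zc_1=\{z_1\}$, and survival probabilities $\gamma_h\in(0,1]$;
\item for each layer $h\le H'$, balance $z\in\Zc_h$ and label $i$, a vector $q=q^{h,z,i}\in\Qc(p^i)$, and for each action $a$ a random variable $z'$ with $|z'|\le H/2$ and
\begin{equation}\label{e-account}
\E z'=z+q_a-\bar r_a .
\end{equation}
\end{itemize}
Given a sequence of actions, the account starts at $z_1$ and draws an independent label at every step. For $h<H'$, its next balance is $z'/\gamma_h$ if this number is in $\Zc_{h+1}$. Otherwise it \emph{overflows}. Let $p_{\rm of}$ be the largest overflow probability over all fixed action sequences, and let $\Gamma_h=\prod_{k<h}\gamma_k$.

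\begin{lem}\label{l-account}
Suppose that an account satisfies
\begin{equation}\label{e-margin}
z_1-\Omega^*(\bar r)\sum_{h\le H'}\Gamma_h\ge4 .
\end{equation}
If $n$ episodes suffice at rank $2+\max_h|\Zc_h|$ with $|\Pi|\le2^H$, $\epsilon=1$ and $\delta=1/2$, then
\[
(n+32H^2)\big(2p_{\rm of}+\Gamma_{H'}+2^{-H}H\log A\big)\ge1/4 .
\]
\end{lem}
\begin{proof}
\emph{The MDPs.} Every layer has two states $+$ and $-$. They give rewards $+1$ and $-1$ for all actions and lead to their counterparts in the next layer. To \emph{pay} an amount $y$ at step $h\le H'$ means to move to $+$ with probability $\frac12(1+y/(H-h))$ and to $-$ otherwise. This is possible for $|y|\le H/2$, and the next state then has expected optimal value $y$.

Layers $h\le H'$ also have \emph{active} states $(h,x,t)$. Here $x=(x_\theta)_{\theta\le2^H}$ is a vector of labels, and $t\in\{1,\dots,D\}$ is a tag, where $D$ is a large multiple of all the $|\Zc_h|$. The policy $\pi_\theta$ plays $p^{x_\theta}$ at active states and $p^0$ elsewhere. Let $\Pi=\{\pi_\theta\}$.

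An instance is specified by an index $\theta^\star$ and by maps $\phi_h:\{1,\dots,D\}\to\Zc_h$ with fibers of equal size. To \emph{emit} $z$ at layer $h$, draw the coordinates of $x$ independently from $w$ and draw $t$ uniformly from $\phi_h^{-1}(z)$. An episode begins by emitting $z_1$. At $(h,x,t)$, action $a$ gives reward $\bar r_a$, and $z'$ is drawn as in \eqref{e-account} with $z=\phi_h(t)$ and $i=x_{\theta^\star}$. If $h=H'$ or the account overflows, the MDP pays $z'$. Otherwise it emits $z'/\gamma_h$ with probability $\gamma_h$, and pays $0$ with probability $1-\gamma_h$.

Every transition is a mixture of emissions and two point masses, which gives the rank bound. We claim that $V^\star(h,x,t)=\phi_h(t)$. If this holds at the next layer, then
\[
Q^\star((h,x,t),a)=\bar r_a+\E z'=z+q^{h,z,i}_a .
\]
Since $q^{h,z,i}\in\Qc(p^i)$, the optimal value is $z$ and the optimal distribution is $p^i$. By backward induction, $\pi^\star=\pi_{\theta^\star}$ and $J(\pi^\star)=z_1$.

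\emph{A null environment.} In the null environment, tags are independent and uniform, and the labels and rewards are as above. An active state at layer $h<H'$ leads to another with probability $\gamma_h$. In all other cases it pays $0$. Draw $\theta^\star$ and the maps $\phi_h$ uniformly and independently. We bound the total variation distance between $n'=n+32H^2$ episodes in this random instance and in the null environment.

Condition on the history, including all balances and the balance about to be emitted. Then $\phi_h$ is uniform among the admissible maps consistent with the tags already seen. The new tag repeats an old one with probability at most $n'|\Zc_h|/D$, and otherwise it is uniform among unseen tags. So for large $D$, making all tags independent and uniform, while the balance evolves unobserved, costs at most $1/16$ in total variation.

Now couple this process to the null environment. Use the same labels, tags, survival coins, payment randomness and learner randomness. In each episode give every $\theta$ its own account, driven by the labels $x_\theta$ and by independent seeds, and let the true process use the account of $\theta^\star$. The two runs agree until an episode of the null run is active at layer $H'$, or makes the account of $\theta^\star$ overflow. The first event has probability $\Gamma_{H'}$ per episode.

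For the second event, draw the episode's labels and seeds for all layers in advance. Let $B(\mathbf a)$ count the $\theta$ whose accounts overflow under the action sequence $\mathbf a$. For fixed $\mathbf a$, this is a sum of $2^H$ independent indicators with means at most $p_{\rm of}$. Hence
\[
\E\max_{\mathbf a}B(\mathbf a)\le\log\sum_{\mathbf a}\E e^{B(\mathbf a)}\le H\log A+(e-1)2^Hp_{\rm of}.
\]
The index $\theta^\star$ is uniform and independent of the null run and of all the accounts. So the second event has probability at most $2^{-H}\E\max_{\mathbf a}B(\mathbf a)$ per episode, however the learner chooses its actions. The total variation distance is therefore at most
\begin{equation}\label{e-tv}
1/16+n'\big(2p_{\rm of}+\Gamma_{H'}+2^{-H}H\log A\big).
\end{equation}

\emph{A test.} Run the learner for $n$ episodes, then run its output $\hat\pi$ for $32H^2$ more. Let $\bar X$ be the average over the latter episodes of
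\[
X=\sum_h\big(r(s_h,a_h)-\min\{\Omega(\hat\pi(s_h)),2\}\big)\in[-3H,H].
\]
Given $\hat\pi$ and the environment, Chebyshev's inequality gives $|\bar X-\E X|<1$ with probability at least $7/8$. In a true instance $\E X\ge J(\hat\pi)$, so $\bar X>z_1-2$ with probability at least $7/16$.

Since $\Omega^*(\bar r)\ge-1$, we have $p^\top\bar r-\min\{\Omega(p),2\}\le\Omega^*(\bar r)$ for every $p$. In the null environment payments have mean zero, so $\E X\le\Omega^*(\bar r)\sum_{h\le H'}\Gamma_h\le z_1-4$. There $\bar X>z_1-2$ has probability at most $1/8$. Thus \eqref{e-tv} is at least $5/16$.
\end{proof}

To control overflow we use a standard drift bound. Let $0<c\le1\le b$. Suppose that a nonnegative process starts at $X_1=0$, has increments of size at most $b$, and has conditional drift at most $-c$ whenever $X_h\ge b$, until it first exceeds $L$. Then
\begin{equation}\label{e-drift}
\Pr\big(\max_{h\le H}X_h>L\big)\le9H\exp(-cL/b^2).
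\end{equation}
Indeed, by Hoeffding's lemma $\exp(cX_h/b^2)$ does not increase in conditional expectation when $X_h\ge b$. When $X_h<b$, its next value is at most $e^2<8$. The stopped process thus has expectation at most $1+8H$, and Markov's inequality applies.

In the next three proofs $H$ is large, and constants depend only on $\Omega$.

\begin{proof}[Proof of Theorem~\ref{t-main}(a)]
Take the labels and $\bar r$ from Lemma~\ref{l-alt}. Choose $c\in(0,1]$ with $\sum_iw_iv^i_a\le-c$ for all $a$. Put
\[
L=\lceil\sqrt H\rceil,\qquad\lambda=c/(2L),\qquad\gamma_h=1/(1+\lambda),\qquad z_1=0,
\]
and let $\Zc_h=\{-L,\dots,L\}$ for $h>1$. Use $q=q^i+\operatorname{sgn}(z)v^i\in\Qc(p^i)$. Round $(1+\lambda)(z+q_a-\bar r_a)$ without bias to an adjacent integer $z^+$, and set $z'=\gamma_hz^+$. Then \eqref{e-account} holds. Also $|z^+-z|\le b$ for a constant $b\ge1$, so $|z'|\le H/2$.

For a fixed action and $z\ne0$, averaging over the label gives
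\[
\operatorname{sgn}(z)\,\E(z^+-z)=\lambda|z|+(1+\lambda)\sum_iw_iv^i_a\le-c/2 .
\]
So \eqref{e-drift} applies to the absolute value of the balance, with $c/2$ in place of $c$. It follows that $p_{\rm of}$ and $\Gamma_{H'}=(1+\lambda)^{1-H'}$ are both at most $\exp(-c'\sqrt H)$ for some $c'>0$. Condition \eqref{e-margin} holds because $\Omega^*(\bar r)<0$ and $\sum_h\Gamma_h\to\infty$. The rank is at most $2L+3\le H$, and Lemma~\ref{l-account} gives the result.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t-sharp}(a)]
Give the rays equal probabilities, and rescale the $v^i$ so that every entry of their mean is at most $-3$. Let $M\ge1$ bound all $\|q^i\|_\infty$ and $\|v^i\|_\infty$. Put $\bar r=0$ and
\[
\lambda=\sqrt{\frac{\log H}{H}},\qquad\gamma_h=\frac1{1+\lambda},\qquad
\zeta_k=\frac{2M}\lambda(1+\lambda)^k,\qquad L=\Big\lceil\frac{\log H}{4\lambda}\Big\rceil,\qquad b=\lceil2M\rceil+2 .
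\]
Let $z_1=\zeta_0$, so that \eqref{e-margin} holds, and let $\Zc_h=\{\zeta_0,\dots,\zeta_L\}$ for $h>1$. At $z=\zeta_k$ use $q=q^i$ if $k<b$, and $q=q^i+\lambda zv^i$ if $k\ge b$.

Let $y=(1+\lambda)(z+q_a)$. Since $|q^i_a|\le\lambda z/2$, the ratio $y/z$ lies between $(1+\lambda)^{-b}$ and $(1+\lambda)^b$. If $k<b$, it is at least $(1+\lambda)(1-\lambda/2)\ge1$. So $y\ge\zeta_0$ in both cases. Round $y$ without bias to an adjacent grid point $\zeta_{k^+}$ and set $z'=\gamma_h\zeta_{k^+}$. Then \eqref{e-account} holds, $|k^+-k|\le b$, and $0\le z'\le\zeta_{L+b}=O(H^{3/4})$.

For a fixed action and $k\ge b$,
\[
\E\zeta_{k^+}\le(1+\lambda)(1-5\lambda/2)\zeta_k\le\zeta_{k-1},
\]
so $\E k^+\le k-1$ by Jensen's inequality. Apply \eqref{e-drift} to the index $k$. Both $p_{\rm of}$ and $\Gamma_{H'}$ are at most $\exp(-c'\sqrt{H\log H})$, and the rank is at most $L+3\le H$. Lemma~\ref{l-account} gives the result.
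\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t-sharp}(b)]
The labels are the actions, with equal probabilities. Choose $p^i$ with $p^i_i=0$ and $q^i\in\Qc(p^i)$, and let $M\ge1$ bound all $\|q^i\|_\infty$. For the regularizer $\tau\Omega$, the set corresponding to $\Qc(p^i)$ contains $\tau q^i-te_i$ for every $t\ge0$. Put $\bar r=0$ and
\[
\ell=\log(H/\tau)\in[\log H,2H],\qquad L=\lceil\sqrt{H\ell}/8\rceil,\qquad m=\tau M,\qquad\kappa=8Lm/H .
\]
For large $H$, uniformly in $\tau$, we have $L\le H/5$ and $\kappa\le2M\sqrt\ell\,e^{-\ell/2}\le e^{-\ell/3}\le1/5$. For $0\le j\le L$ define the disjoint \emph{low} and \emph{high} intervals
\[
I_j=[(2L-j)m,\ (2L+j)m],\qquad I'_j=[H/8-jm,\ 3H/8+jm],
\]
both contained in $[0,H/2]$. Divide the layers into blocks of length $L$, and let $j=(h-1)\bmod L$ be the position of layer $h$ in its block. Take $z_1=H/8$, so that \eqref{e-margin} holds. For $h>1$ let $\Zc_h$ be the endpoints of $I_j$ and $I'_j$. Let $\gamma_h=\kappa$ if $j=L-1$, and $\gamma_h=1$ otherwise.

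At a low balance use $q=\tau q^i$, so that $z+q_a\in I_{j+1}$. At a high balance use $q=\tau q^i-(z-2Lm)e_i$. Then $z+q_a\in I'_{j+1}$ if $a\ne i$, and $z+q_a\in I_1\subseteq I_{j+1}$ if $a=i$. In each case obtain $z'$ by rounding $z+q_a$ without bias to the endpoints of the indicated interval of index $j+1$.

Since $I_L/\kappa=I'_0$, a low balance at the end of a block becomes a high balance at the start of the next. Overflow occurs only if the balance stays high for a whole block. This requires every action in the block to differ from its label, so $p_{\rm of}\le H(1-1/A)^L$. At least $H/(5L)$ blocks end before layer $H'$, so $\Gamma_{H'}\le\exp(-\ell H/(15L))$. These two quantities, and $2^{-H}H\log A$, are at most $\exp(-c'\sqrt{H\ell})$. Lemma~\ref{l-account} applies with rank six.
\end{proof}

\section{Proof of the general upper bound}

Both algorithms begin with a normalization. We have $\|q^\star(s)\|_\infty\le2H$. For each $\pi\in\Pi$ and each $s$, choose $q_\pi(s)\in\Qc(\pi(s))$ with $\|q_\pi(s)\|_\infty\le2H$. If there is none, replace $\pi(s)$ by $p^0$ and take $q_\pi(s)=0$. This leaves $\pi^\star$ unchanged and ensures $\Omega(\pi(s))\le2H$. Put $G=6H^2$. For any policy assembled state by state from members of $\Pi$, regularized returns and suboptimalities are then at most $G$ in absolute value.

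The rank enters only through the following form of the elliptical potential argument; compare \cite{olive}.

\begin{lem}\label{l-potential}
Let $0<\alpha\le G$, and let $T\ge d\lceil2\log_2(2dG/\alpha)\rceil$ be an integer. There do not exist distributions $\mu_1,\dots,\mu_T$ in a space of dimension $d$ and functions $f_1,\dots,f_T$ with $|f_t|\le G$ such that
\[
|\mu_t^\top f_t|>\alpha\quad\text{for all }t,\qquad|\mu_i^\top f_t|\le\alpha/\sqrt{6T}\quad\text{for all }i<t .
\]
\end{lem}
\begin{proof}
By truncation we may assume $T=dk$ with $k=\lceil2\log_2(2dG/\alpha)\rceil$. Choose among the $\mu_t$ a basis of their span with maximal volume. By Cramer's rule, $\mu_i^\top f_t=x_i^\top y_t$ for some $x_i\in[-1,1]^d$ and $y_t\in[-G,G]^d$. Let $\Sigma_t=\lambda I+\sum_{i<t}x_ix_i^\top$ with $\lambda=\alpha^2/(6dG^2)$. Then $y_t^\top\Sigma_ty_t\le\alpha^2/3$, so $x_t^\top\Sigma_t^{-1}x_t>3$ by Cauchy--Schwarz. Hence $4^T<\det(\Sigma_{T+1}/\lambda)\le(1+T/\lambda)^d$. Taking $d$th roots gives the contradiction
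\[
4^k<7k(dG/\alpha)^2\le2^k(2dG/\alpha)^2\le4^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}(b)]
\emph{Guides.} Let $\xi=1/(AH)$. For a policy $\nu$, define its smoothing $\tilde\nu(s)=(\nu(s)+\xi\one)/(1+1/H)$. Say that $\pi$ and $\nu$ \emph{disagree} at $s$ if $\|\pi(s)-\nu(s)\|_\infty>\xi$. Let $\pi^\nu$ play $\nu$ where they disagree and $\pi$ elsewhere. Then $\pi^\nu\le(1+1/H)\tilde\nu$ entrywise. So the trajectory likelihood ratio of $\pi^\nu$ to $\tilde\nu$ is at most $3$, and all the policies $\pi^\nu$ can be evaluated from the same episodes of $\tilde\nu$.

Let $u^\nu_\pi(s)$ be the probability that $\tilde\nu$, started at $s$, visits a state where $\pi$ and $\nu$ disagree. The policy $(\pi^\star)^\nu$ follows $\pi^\star$ until the first disagreement. For $\nu$ assembled from $\Pi$, it follows that
\begin{equation}\label{e-guide}
V^\star(s)-V^{(\pi^\star)^\nu}(s)\le3G\,u^\nu_{\pi^\star}(s).
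\end{equation}
It therefore suffices to find such a $\nu$ with $\rho^\top u^\nu_{\pi^\star}\le\epsilon_1:=\epsilon/(6G)$. We then estimate every $J(\pi^\nu)$ to within $\epsilon/4$ and return the policy with the best estimate.

\emph{The recursion.} Divide the layers into $m=\lceil H/L\rceil$ blocks of length at most $L$. Let their first layers be $h_1<\dots<h_m$, and set $h_{m+1}=H+1$. Define
\[
K=\frac{30GH}{\sigma\xi^2},\qquad T=\lceil C_0\Lambda^2\rceil,\qquad
\alpha_j=\frac{\epsilon_j}K,\qquad\eta_j=\frac{\alpha_j}{8\sqrt T},\qquad\epsilon_{j+1}=\frac{\eta_j}T .
\]
We have $d\log(2dG/\alpha_j)=O(dH\log(\Lambda T))$ for all $j\le m$. So for a large absolute constant $C_0$, this $T$ is admissible in Lemma~\ref{l-potential} for every $\alpha_j$.

The procedure $\textsc{Guide}_j(\omega)$ receives a randomized strategy $\omega$ for the layers before $h_j$. It returns a policy $\nu$ for the remaining layers, equal to a member of $\Pi$ on each block, such that
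\begin{equation}\label{e-invariant}
\E^\omega u^\nu_{\pi^\star}(s_{h_j})\le\epsilon_j .
\end{equation}
For $j=m+1$ there is nothing to do, and $u=0$. For $j\le m$ write $\alpha=\alpha_j$ and $\eta=\eta_j$. A \emph{route} $R$ plays $\omega$, then $\tilde\pi'$ on layers $h_j,\dots,h-1$, and then $\pi$ on layers $h,\dots,h_{j+1}-1$. Here $\pi,\pi'\in\Pi$ and $h_j\le h\le h_{j+1}$. Let $\mu_R$ be its state distribution at layer $h_{j+1}$. Start with a list containing one arbitrary route, and proceed as follows.
\begin{enumerate}
\item Call $\textsc{Guide}_{j+1}$ on the uniform mixture of the listed routes, obtaining $\nu$. For $\pi\in\Pi$, let $[\pi]$ play $\pi$ on block $j$ and $\pi^\nu$ afterwards.
\item Collect fresh episodes that play $\omega$, then uniform actions on block $j$, then $\tilde\nu$. By importance sampling, estimate to within $\eta$ all the numbers
\[
\mu_R^\top u^\nu_\pi\qquad\text{and}\qquad J_{\pi',h}(\pi)=\E^{\omega,\tilde\pi'}V^{[\pi]}(s_h),
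\]
for all routes $R$, all $\pi,\pi'\in\Pi$, and all $h$ in block $j$.
\item Call $\pi$ \emph{plausible} if the estimate of $\mu_R^\top u^\nu_\pi$ is at most $2\eta$ for every listed $R$. If this estimate exceeds $\alpha+\eta$ for some plausible $\pi$ and some route $R$, append that route to the list and go to step 1.
\item Otherwise choose $\chi\in\Pi$ whose estimates satisfy $\hat J_{\pi',h}(\chi)\ge\max_\pi\hat J_{\pi',h}(\pi)-7G\alpha$ for all $\pi'$ and $h$. Return $\chi$ on block $j$, followed by $\nu$.
\end{enumerate}
Assume for now that all estimates have the stated accuracy.

\emph{Termination.} Pair each appended route with the function $u^\nu_\pi$ that caused it to be appended. This function has mean greater than $\alpha$ under the new route. Its mean under each earlier route is at most $3\eta\le\alpha/\sqrt{6T}$. By Lemma~\ref{l-potential}, fewer than $T$ routes are appended. So there are at most $T$ iterations and at most $T$ listed routes.

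\emph{Correctness.} Assume \eqref{e-invariant} for $j+1$. As $u^\nu_{\pi^\star}\ge0$, its mean under each listed route is at most $T\epsilon_{j+1}=\eta$. So $\pi^\star$ is plausible in every iteration. When step 4 is reached,
\begin{equation}\label{e-routes}
\mu_R^\top u^\nu_{\pi^\star}\le\alpha+2\eta\le2\alpha\qquad\text{for every route }R .
\end{equation}
Let $J^\star_{\pi',h}=\E^{\omega,\tilde\pi'}V^\star(s_h)$, which is at least every $J_{\pi',h}(\pi)$. Apply \eqref{e-guide} and \eqref{e-routes} to the route that switches from $\tilde\pi'$ to $\pi^\star$ at layer $h$. This gives $J_{\pi',h}(\pi^\star)\ge J^\star_{\pi',h}-6G\alpha$. Since $2\eta\le G\alpha$, the policy $\pi^\star$ is a valid choice in step 4. Moreover any valid $\chi$ has
\[
J_{\pi',h}(\chi)\ge J^\star_{\pi',h}-14G\alpha\qquad\text{for all }\pi',h .
\]
Take $\pi'=\chi$ and keep only the first summand in Lemma~\ref{l-bregman}. Under $\omega$ followed by $\tilde\chi$, the probability that $\chi$ and $\pi^\star$ disagree at $s_h$ is then at most $28G\alpha/(\sigma\xi^2)$. Sum this over block $j$. For the later blocks, use \eqref{e-routes} with the route that plays $\tilde\chi$ throughout block $j$. The total probability of a disagreement is at most $28GH\alpha/(\sigma\xi^2)+2\alpha\le\epsilon_j$, which proves \eqref{e-invariant}.

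\emph{Cost.} Cap every loop at $T$ iterations. Step 2 is then executed at most $mT^m$ times. Each execution estimates $O(H|\Pi|^3)$ means of variables bounded by $3GA^L$, to accuracy no finer than $\eta_m=\Lambda^{-O(m)}$. By Hoeffding's inequality and a union bound, a total of
\[
A^{2L}\Lambda^{O(m)}\log(|\Pi|/\delta)
\]
episodes makes all estimates accurate with probability $1-\delta$, including those of the final selection. Take $L=\min\{H,\lceil\sqrt{H\log\Lambda/\log A}\,\rceil\}$.
\end{proof}

For the regularizer $\tau\Omega$ and the parameters defining $N_{\tau\Omega}(H)$, we have $\log\Lambda=O(\log(H/\tau))$. When $e^{-H}\le\tau\le1$, also $\log(H/\tau)\le\sqrt{2H\log(H/\tau)}$. This gives both upper bounds in Theorem~\ref{t-sharp}.

\section{Proof of the upper bound with an anchor}

\begin{proof}[Proof of Theorem~\ref{t-main}(c)]
Let $\beta$ be an anchor. For $\pi\in\Pi$ consider the shaped reward $r(s,a)-q_\pi(s)_a$. Let $W_\pi(s)$ and $U_\pi(s,a)$ be the unregularized value functions, under this reward, of the policy that always plays $\beta$. Define
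\[
f_\pi(s)=(\beta-\pi(s))^\top U_\pi(s,\cdot),
\]
so that $|f_\pi|\le G$. Since $\pi(s)^\top q_\pi(s)=\Omega(\pi(s))$, the expected shaped return of $\pi$ is $J(\pi)$. With $\mu^\pi_h$ the state distribution of $\pi$ at layer $h$, the performance difference lemma \cite{kakade} gives
\begin{equation}\label{e-pdl}
\rho^\top W_\pi-J(\pi)=\sum_h(\mu_h^\pi)^\top f_\pi .
\end{equation}
Both $\beta$ and $\pi^\star(s)$ are orthogonal to $q^\star(s)-q_{\pi^\star}(s)$. Backward induction therefore yields
\[
U_{\pi^\star}(s,\cdot)=V^\star(s)\one+q^\star(s)-q_{\pi^\star}(s),\qquad W_{\pi^\star}=V^\star,\qquad f_{\pi^\star}=0 .
\]

To estimate $(\mu_h^{\pi'})^\top f_\pi$ for all $\pi$ at once, play $\pi'$ before layer $h$, a uniform action at layer $h$, and $\beta$ afterwards. The statistic
\[
A\,(\beta-\pi(s_h))_{a_h}\sum_{k\ge h}\big(r(s_k,a_k)-q_\pi(s_k)_{a_k}\big)
\]
is unbiased, is bounded by $3AH^2$, and has second moment at most $18AH^4$.

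Let $\alpha=\epsilon/(8H)$, $T=d\lceil2\log_2(2dG/\alpha)\rceil$ and $\eta=\alpha/(5\sqrt T)$. First estimate every $\rho^\top W_\pi$ to within $\epsilon/4$ by playing $\beta$. In round $t$, let $\pi_t$ be the surviving policy with the largest such estimate. Estimate $(\mu_h^{\pi_t})^\top f_\pi$ to within $\eta$ for all $h$ and $\pi$. If all $H$ estimates for $\pi=\pi_t$ are at most $\alpha+\eta$ in absolute value, return $\pi_t$. Otherwise delete every $\pi$ that has an estimate larger than $\eta$ in absolute value.

Suppose that all estimates are accurate. Then $\pi^\star$ is never deleted, so $\rho^\top W_{\pi_t}\ge J(\pi^\star)-\epsilon/2$. By \eqref{e-pdl}, the returned policy has suboptimality at most $\epsilon/2+H(\alpha+2\eta)\le\epsilon$. A round that does not return has a layer $h$ with $|(\mu_h^{\pi_t})^\top f_{\pi_t}|>\alpha$. Since $\pi_t$ survived, $|(\mu_h^{\pi_i})^\top f_{\pi_t}|\le2\eta\le\alpha/\sqrt{6T}$ for all $i<t$. By Lemma~\ref{l-potential}, each layer occurs in this way fewer than $T$ times, so there are at most $HT$ rounds.

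By Bernstein's inequality and a union bound, $O(AH^4\eta^{-2}\log(HT|\Pi|/\delta))$ episodes per layer and round make all estimates accurate with probability $1-\delta$. The total is $O(AH^8T^2\epsilon^{-2}\log(HT|\Pi|/\delta))$.
\end{proof}

\end{document}
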